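# The number of generalized gradient projections that deterministic methods need for a feasible descent direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient projection, QP-free and interior-point methods replace the direction-finding subproblem of a constrained minimax problem by linear systems. We study how many systems are needed. In our model, the $n\times m$ matrix of active gradients, each of norm at most one, is accessed only through products with vectors and through linear solves. The working sets, positive definite weights and right-hand sides are arbitrary. Suppose that a feasible descent direction of slope $-\varepsilon$ exists. We prove that every deterministic method needs

$$\Omega\big(\min\{n,\ m,\ \sqrt m\,\ln(1+\varepsilon^{-2/3}/\sqrt m)\}\big)$$

operations in the worst case to find any feasible descent direction. For $m\ge2$ and $\varepsilon\le 1/m$ this is sharp, and the complexity is $\Theta(\min\{n,m,\sqrt m\ln(1/\varepsilon)\})$. For linear programs in $m$ variables with a centered starting point, we deduce that the classical interior-point bound is optimal among deterministic methods that access the constraints only through Newton systems. Halving the duality gap takes $\Theta(\sqrt m)$ systems, and reducing it from $m$ to $\varepsilon\le1/m$ takes $\Theta(\min\{m,\sqrt m\ln(1/\varepsilon)\})$.

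**MSC:** 90C30; 90C51; 90C60; 49K35

**Keywords:** minimax problems; generalized gradient projection; working set; interior-point methods; oracle complexity

## 1 Introduction

Many design and decision models lead to the inequality constrained minimax problem

$$\min F(x)=\max_{i\in I}f_i(x),\quad\text{s.t. } f_j(x)\le0,\quad j\in J, \tag{1}$$

with finitely many continuously differentiable functions on $R^n$. The basic task at a feasible point is to find a direction along which all $m$ active functions decrease, or to recognize that none exists. Three classes of methods are commonly used.

The first class solves a linear or quadratic programming (QP) subproblem, as in the feasible direction methods of Zoutendijk [1] and in sequential quadratic programming.

The second class avoids this subproblem. It includes Rosen's gradient projection method [2], its generalized versions, and QP-free methods [3]. Ma, Zhang and Liu [4] gave such a method for (1). They select a working set, form a matrix $N_k$ of gradients and gradient differences, and obtain the direction from an explicit formula in $(N_k^TN_k+D_k)^{-1}$, where $D_k$ is diagonal. Their analysis assumes linear independence of the relevant active gradients. It is natural to ask whether better working sets, better weights or a few more projections could replace the subproblem in general.

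The third class consists of interior-point methods. They need no independence, and their Newton systems have the same form. Since the work of Renegar [5], Kojima, Mizuno and Yoshise [6] and Monteiro and Adler [7], it has been known that $O(\sqrt m\ln(m/\varepsilon))$ systems suffice for accuracy $\varepsilon$. Lee and Sidford [8] replaced $m$ by the rank, up to logarithmic factors, using leverage scores that they estimate by random sketches.

The lower bounds known to us are of two kinds. Those of the first kind restrict the iterates. Todd and Ye [9] showed that certain long-step primal-dual methods may need $\Omega(m^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [10] came within logarithmic factors of $\sqrt m$ for methods that follow the central path closely. Exponential bounds for path following, on extremely ill-conditioned data, were proved in [11, 12]. Bounds of the second kind allow arbitrary iterates but no linear solves. For example, Kornowski and Shamir [13] proved that deterministic methods need $\Omega(\varepsilon^{-2/3})$ matrix-vector products to solve homogeneous linear inequalities with margin $\varepsilon$.

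In this paper we allow both arbitrary iterates and linear solves. The method must be deterministic, and it may use the gradients only through the operations listed in Section 2. All other computation is free. In this model our results are as follows.

1. For gradients of norm at most one and slope $\varepsilon\le1/m$, a feasible descent direction costs $\Theta(\min\{n,m,\sqrt m\ln(1/\varepsilon)\})$ operations. Thus no rule for working sets or weights improves, by more than a constant factor, on the better of reading the whole matrix and running a short-step interior-point method.
2. For larger $\varepsilon$ and large dimensions, the bound $\Omega(\varepsilon^{-2/3})$ of [13] remains valid when linear solves are allowed.
3. For independent gradients and $n\ge3m$, the same lower bounds apply to testing approximate stationarity.
4. For linear programming from a centered point, the short-step bound is optimal for halving the gap. It is also optimal for reaching a gap $\varepsilon\le1/m$, until it exceeds the trivial bound $m$.

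To our knowledge, these are the first lower bounds that match the interior-point bound without restricting the iterates or the weights. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [14]. Its main idea is that any linear system can be answered at the expense of four functions, leaving a problem of the same type whose average scaling is worse by a factor of only $1+O(1/\sqrt m)$.

Section 2 describes the class of algorithms and recalls the upper bound. Section 3 proves the lower bound, and Section 4 applies it to linear programming. Sections 5 and 6 give conclusions and limitations.

## 2 Description of the algorithms

We write $\|\cdot\|$ for the Euclidean norm, $E$ for an identity matrix, $e_i$ for a coordinate vector and $e$ for the vector of ones. Vector inequalities and the product $\circ$ are componentwise, and $\Delta=\{\lambda\ge0:e^T\lambda=1\}$. Definite and semidefinite matrices are symmetric.

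Fix a feasible point of (1). Number the active functions $1,\dots,m$, with $1\in I$, and let $N=(g_1,\dots,g_m)\in R^{n\times m}$ be the matrix of their gradients. We call $d$ a *feasible descent direction* if $N^Td<0$. The best available slope is $-\theta(N)$, where

$$\theta(N):=\max_{\|d\|\le1}\min_j(-g_j^Td)=\min_{\lambda\in\Delta}\|N\lambda\|. \tag{2}$$

The equality is the minimax theorem. If $N\lambda=0$ for some $\lambda\in\Delta$ with $\lambda_1>0$, the point is a stationary (KKT) point of (1).

The first assumption below is a normalization and holds throughout. The second is used only where stated.

**Assumption A1** $\|g_j\|\le1$ for all $j$.

**Assumption A2** The vectors $g_1,\dots,g_m$ are linearly independent.

A method knows $n$, $m$ and $\varepsilon$. It learns about $N$ through the following *operations*, performed in exact arithmetic.

**(O1) Product.** Choose $d$ and receive $N^Td$, or choose $\lambda$ and receive $N\lambda$.

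**(O2) Generalized projection.** Choose $C\in R^{m\times r}$ for any $r$, matrices $H\succ0$ and $D\succ0$, and vectors $a,b$. Receive the solution $(d,\lambda)$ of

$$Hd+NC\lambda=a,\qquad C^TN^Td-D\lambda=b. \tag{3}$$

Under Assumption A2 we allow every $D\succeq0$ for which (3) is nonsingular, that is, for which $C^TC+D\succ0$.

**(O3) Newton system.** Choose an $m\times m$ matrix $D\succ0$ and a vector $v$. Receive the unique $x\in\operatorname{range}N^T$ and $y\in\ker N$ with $x+Dy=v$.

A *deterministic method* chooses each operation, and its output, as an arbitrary function of the earlier answers. For $0<\varepsilon\le1$, let $\mathcal T(n,m,\varepsilon)$ be the least number of operations with which some deterministic method finds a feasible descent direction for every $N$ with $\theta(N)\ge\varepsilon$.

**Remark 1** The matrix $C$ can select a working set and form gradient differences. For $H=E$ and $N_k=NC$, system (3) gives

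$$d=P_ka+Q_k^Tb,\qquad Q_k=(N_k^TN_k+D)^{-1}N_k^T,\qquad P_k=E-N_kQ_k.$$

This is the form of the direction in [4]. General $H$ covers variable metric systems. Under Assumption A2, one operation with $C=E$, $D=0$ and $b=-e$ gives $N^Td=-e$.

For the upper bound we use the short-step method of [6, 7], applied to the last problem in (2). We include its standard analysis in order to count the operations.

**Algorithm P**

*Step 0.* Set $\lambda=e/m$, $\mu=4$ and $s=N^TN\lambda+4me$.

*Step 1.* If $\mu\le\varepsilon^2/(3m)$, return $d=-N\lambda$. Otherwise set $\mu'=(1-1/(8\sqrt m))\mu$.

*Step 2.* Find vectors $\dot\lambda,\dot s$ and a scalar $\beta$ such that

$$s\circ\dot\lambda+\lambda\circ\dot s=\mu'e-\lambda\circ s,\qquad \dot s=N^TN\dot\lambda-\beta e,\qquad e^T\dot\lambda=0.$$

*Step 3.* Replace $(\lambda,s,\mu)$ by $(\lambda+\dot\lambda,s+\dot s,\mu')$ and go to Step 1.

**Lemma 1** *Algorithm P uses at most $16\sqrt m\ln(12m/\varepsilon^2)+5$ operations. Its output satisfies $\|d\|\ge\theta(N)$. If $\|d\|\ge\varepsilon$, then $g_j^Td\le-\|d\|^2/2$ for all $j$.*

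*Proof* We claim that $\lambda,s>0$ and $\|\lambda\circ s-\mu e\|\le\mu/4$ throughout. This holds at Step 0. Put $D=\operatorname{diag}(s_j/\lambda_j)$. Step 2 reduces to two systems with the matrix $N^TN+D$, and hence to two operations (O2).

The first right-hand side in Step 2 has norm at most $3\mu/8$. Since $\dot\lambda^T\dot s=\|N\dot\lambda\|^2\ge0$, we get

$$\|\dot\lambda\circ\dot s\|\le\tfrac12\|D^{1/2}\dot\lambda+D^{-1/2}\dot s\|^2\le\frac{(3\mu/8)^2}{2(3\mu/4)}=\frac{3\mu}{32}\le\frac{\mu'}4.$$

For $0\le t\le1$ it follows that

$$(\lambda+t\dot\lambda)\circ(s+t\dot s)=(1-t)\lambda\circ s+t\mu'e+t^2\dot\lambda\circ\dot s>0.$$

This proves the claim. The operation count follows from the decrease of $\mu$.

At termination, $\lambda\in\Delta$, $\lambda^Ts\le5m\mu/4\le\varepsilon^2/2$, and $s=N^TN\lambda-ye$ for a scalar $y$. Hence $\|d\|\ge\theta(N)$ and $-g_j^Td\ge y=\|d\|^2-\lambda^Ts$, which gives the last assertion. □

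## 3 Complexity analysis

We construct answers that remain correct both for a stationary problem and for a problem with slope $-\varepsilon$. The first lemma treats a single system. It shows that the solution and its multiplier can both be given large entries of both signs.

**Lemma 2** *Let $h$ be a strictly convex quadratic on $R^S$ with $\nabla h(0)\ne0$, and let $S_0\subseteq S$ have $900$ elements. Then there are nonzero vectors $\xi$ and $\eta=-\nabla h(\xi)$, and distinct indices $i_1,\dots,i_4\in S_0$, such that*

$$\xi^T\eta=0,\qquad \xi_{i_1}\xi_{i_2}<0,\qquad \eta_{i_3}\eta_{i_4}<0,$$

$$|\xi_{i_1}|,|\xi_{i_2}|\ge\|\xi\|/12,\qquad |\eta_{i_3}|,|\eta_{i_4}|\ge\|\eta\|/12.$$

*Proof* Write $-\nabla h(\xi)=c-G\xi$, with $G\succ0$ and $c\ne0$. Multiplying $h$ by a number $t>0$ does not affect the assertion. As $t$ goes from $0$ to $\infty$, the matrix $(E+tG)^{-1}$ moves continuously from $E$ to $0$. We may therefore assume that, for $\Theta=(E+G)^{-1}$, the $450$th largest of the numbers $\Theta_{ii}$, $i\in S_0$, equals $1/2$. Put $r=\Theta c\neq0$.

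At most $255$ indices satisfy $|r_i|>\|r\|/16$. Since $0\prec\Theta\prec E$, we have

$$\sum_{j\ne i}\Theta_{ij}^2\le\Theta_{ii}-\Theta_{ii}^2\le\tfrac14.$$

Thus each row has at most $63$ off-diagonal entries of modulus greater than $1/16$. As $255+3\cdot64<450$, we can choose distinct $i_1,\dots,i_4\in S_0$, one after another, such that

$$\Theta_{i_1i_1},\Theta_{i_2i_2}\ge\tfrac12\ge\Theta_{i_3i_3},\Theta_{i_4i_4},\qquad |r_{i_k}|\le\frac{\|r\|}{16},\qquad |\Theta_{i_ki_l}|\le\frac1{16}\quad(k\ne l).$$

Let $z=e_{i_1}-e_{i_2}+e_{i_3}-e_{i_4}$, and set

$$\xi=r+\alpha\Theta z,\qquad \eta=r-\alpha(E-\Theta)z.$$

Because $G\Theta=E-\Theta$, we have $\eta=c-G\xi$ for every $\alpha$. Moreover,

$$\xi^T\eta=\|r\|^2+\alpha r^T(2\Theta-E)z-\kappa\alpha^2,\qquad \kappa=z^T\Theta(E-\Theta)z\in(0,1].$$

This polynomial in $\alpha$ has two real roots, with product $-\|r\|^2/\kappa$. Take a root with $|\alpha|\ge\|r\|$. Then $\|\xi\|,\|\eta\|\le3|\alpha|$. Each of the numbers

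$$\xi_{i_1}/\alpha,\quad-\xi_{i_2}/\alpha,\quad-\eta_{i_3}/\alpha,\quad\eta_{i_4}/\alpha$$

is at least $1/2-4/16=1/4$, and the assertion follows. □

We next describe what has been fixed after some answers. A *state* consists of orthogonal subspaces $U,V\subseteq R^m$, an index set $S\ni1$ with $\dim U+\dim V+|S|=m$, and vectors $p^i,q^i\in R^m$, $i\in S$, satisfying

$$p^i\ge e_i,\quad q^i\ge e_i,\quad p^i\perp V,\quad q^i\perp U,\quad (p^i)^Tq^j=\delta_{ij}. \tag{4}$$

We put $W=(U+V)^\perp$. The initial state has $U=V=\{0\}$, $S=\{1,\dots,m\}$ and $p^i=q^i=e_i$.

The subspace $U$ will lie in the row space of the unknown matrix, and $V$ in its kernel. The subspace $W$ is still undecided. At the end, $p^1$ will supply a descent direction for one matrix and $q^1$ a multiplier for another.

**Lemma 3** *Let $m\ge4000$, $1\le T\le m/8$ and $\Gamma=\exp(192T/\sqrt m)$. There is a rule that can be applied up to $T$ times in succession, starting from the initial state. Given any strictly convex quadratic $h$ on the current $W$, it produces a point $x^*\in W$ and a new state with the following properties.*

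(i) *The new subspaces are $U\oplus U_1$ and $V\oplus V_1$, where $U_1,V_1\subseteq W$ have dimension at most two, $x^*\in U_1$ and $\nabla h(x^*)\in V_1$. Here the gradient is taken in $W$. If $x^*=0$, the state is unchanged.*

(ii) *Every state reached satisfies $\|q^1\|_1\le193\Gamma T$ and $\|p^1\|\le385\Gamma^2\sqrt T$.*

(iii) *In every state reached there are $u^i\in U$ and $v^i\in V$, $i\in S$, with*

$$p^i-e_i\le u^i,\qquad q^i-e_i\le v^i,\qquad\sum_{i\in S}(\|u^i\|_1+\|v^i\|_1)\le768\Gamma T\sqrt m.$$

*Proof* (i) If $\nabla h(0)=0$, take $x^*=0$ and keep the state. Otherwise define

$$w=\sum_{i\in S}(\|p^i\|_1+\|q^i\|_1),\qquad \pi=p^1+\frac1{\sqrt m}\sum_{i\in S\setminus\{1\}}p^i.$$

Call $k\in S\setminus\{1\}$ *good* if

$$\|p^k\|_1+\|q^k\|_1\le\frac{8w}m,\qquad \pi^Tp^k\le\frac{8\|\pi\|^2}{\sqrt m}. \tag{5}$$

The left-hand sides are nonnegative, and their sums over $k$ are at most $w$ and $\sqrt m\|\pi\|^2$, respectively. Hence each inequality fails for at most $m/8$ indices. Each application will remove four indices from $S$, so at present $|S|\ge m/2+4$. We can therefore choose a set $S_0$ of $900$ good indices.

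Let a bar denote orthogonal projection onto $W$. Since $p^i\in U\oplus W$ and $q^j\in V\oplus W$, we have $(\bar p^i)^T\bar q^j=\delta_{ij}$. As $\dim W=|S|$, these vectors form dual bases of $W$. Apply Lemma 2 to $\xi\mapsto h(\sum_i\xi_i\bar p^i)$, and put

$$x^*=\sum_{i\in S}\xi_i\bar p^i,\qquad\text{so that}\qquad-\nabla h(x^*)=\sum_{i\in S}\eta_i\bar q^i.$$

Define

$$u=\frac{p^{i_3}}{|\eta_{i_3}|}+\frac{p^{i_4}}{|\eta_{i_4}|},\qquad v=\frac{q^{i_1}}{|\xi_{i_1}|}+\frac{q^{i_2}}{|\xi_{i_2}|},$$

$$U_1=\operatorname{span}\{x^*,\bar u\},\qquad V_1=\operatorname{span}\{\nabla h(x^*),\bar v\}.$$

Both spaces have dimension two, because $\xi_{i_1}\neq0$ and $\eta_{i_3}\ne0$. They are also orthogonal. Indeed, $x^*\perp\nabla h(x^*)$ since $\xi^T\eta=0$. The sign conditions give $x^*\perp\bar v$ and $\bar u\perp\nabla h(x^*)$. Finally, $\bar u\perp\bar v$ since the four indices are distinct.

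Remove $i_1,\dots,i_4$ from $S$. For each remaining $i$, choose $k\in\{i_3,i_4\}$ with $\eta_i\eta_k\le0$ and $l\in\{i_1,i_2\}$ with $\xi_i\xi_l\le0$. Then update

$$p^i\leftarrow p^i+\frac{|\eta_i|}{|\eta_k|}p^k,\qquad q^i\leftarrow q^i+\frac{|\xi_i|}{|\xi_l|}q^l. \tag{6}$$

The new $p^i$ is orthogonal to $\nabla h(x^*)$ by the choice of $k$, and to $V$ and $\bar v$ by (4). In the same way, the new $q^i$ is orthogonal to $U\oplus U_1$. The added vectors are nonnegative. The products $(p^i)^Tq^j$ are unchanged, because $\{i_1,i_2\}$, $\{i_3,i_4\}$ and the new $S$ are disjoint. Thus we have a state.

(ii) By Lemma 2, every coefficient in (6) is at most $12$. The coefficients of either kind have sum at most $12\sqrt m$. By (5), one application therefore increases $w$ by at most $24\sqrt m\cdot8w/m=192w/\sqrt m$. Initially $w=2m$, so $w\le2m\Gamma$ at all times. In particular,

$$\|p^k\|_1+\|q^k\|_1\le16\Gamma\quad\text{for every good }k. \tag{7}$$

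Each application increases $\|q^1\|_1$ by at most $12\cdot16\Gamma$. This gives the first bound.

The new vector $\pi'$ satisfies $0\le\pi'\le\pi+\beta_3p^{i_3}+\beta_4p^{i_4}$, where $\beta_3,\beta_4\ge0$ and $\beta_3+\beta_4\le24$. By (5) and (7),

$$\|\pi'\|^2\le(1+384/\sqrt m)\|\pi\|^2+(384\Gamma)^2.$$

Initially $\|\pi\|^2\le2$. Hence, at all times,

$$\|\pi\|^2\le\Gamma^2(2+384^2\Gamma^2T)\le385^2\Gamma^4T.$$

The second bound follows from $0\le p^1\le\pi$.

(iii) Start with $u^i=v^i=0$. At each update (6), add $|\eta_i|u$ to $u^i$ and $|\xi_i|v$ to $v^i$. These increments lie in the new $U$ and $V$, respectively, and dominate the increments in (6). By (7), their $\ell_1$ norms sum to at most $4\cdot12\sqrt m\cdot16\Gamma=768\Gamma\sqrt m$. □

We now pass from subspaces to matrices. A *partial isometry* is a matrix that preserves norms on its row space. A *matrix state* is a state together with a subspace $Z\subseteq R^n$ and an $n\times m$ partial isometry $N_0$ whose row space is $U$ and whose range lies in $Z$. Initially $Z=\{0\}$ and $N_0=0$.

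A matrix $M$ is *compatible* with the matrix state if $M-N_0$ is a partial isometry with row space in $W$ and range in $Z^\perp$. Such an $M$ is itself a partial isometry.

It is convenient to replace (O2) by the following request.

**(O4)** Choose a quadratic $\Phi(d,x)$ on $R^n\times R^m$ such that $\Phi(d,x)-c\|d\|^2$ is convex for some $c>0$. Receive the minimizer $d^*$ of $\Phi(d,M^Td)$, together with $M^Td^*$.

The request is *separable* if $\Phi(d,x)=\Phi_1(d)+\Phi_2(x)$.

**Lemma 4** *Let $m$ and $T$ be as in Lemma 3. Suppose that either $n\ge2m$, or $n\ge5T$ and all requests (O4) are separable. Then any $T$ successive requests of types (O1), (O3) and (O4) can be answered, using Lemma 3 at most once for each, so that all answers are correct for every matrix compatible with the final matrix state. At the end, $\dim Z\le3T$.*

*Proof* Whenever Lemma 3 is used, we extend $N_0$ by an isometry from $U_1$ into $Z^\perp$ and add its range to $Z$. A request may add one further vector to $Z$. Thus $\dim Z$ grows by at most three, and there is room for the extension because $n>3T$.

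A matrix compatible with the new matrix state is also compatible with the old one. It therefore suffices to check each answer for a matrix $M$ compatible with the matrix state just after the request.

Below, $U,W,Z,N_0$ refer to the time before the request. Put $N_1=M-N_0$, and let $K_1\subseteq W$ be its row space. If Lemma 3 is used, then $U_1\subseteq K_1$ and $K_1\perp V_1$. Consequently,

$$x^*\text{ minimizes }h\text{ on }K_1,\qquad N_1\nabla h(x^*)=0. \tag{8}$$

*Case 1: products.* For $M^Td$, add $d$ to $Z$ and answer $N_0^Td$. For $M\lambda$, use $h(x)=\|x-\lambda\|^2$ on $W$. By (8), $M\lambda=N_0\lambda+N_1x^*$. The last vector is fixed by the extension, because $x^*\in U_1$.

*Case 2: request (O3).* The requested vector $x$ minimizes $(x-v)^TD^{-1}(x-v)$ over $U\oplus K_1$. Use the strictly convex quadratic

$$h(z)=\min_{u\in U}(u+z-v)^TD^{-1}(u+z-v),\qquad z\in W.$$

Let $u^*$ attain the minimum for $z=x^*$. By (8), the answer is $x=u^*+x^*$ and $y=D^{-1}(v-x)$.

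*Case 3: request (O4).* For $z\in W$, complete the square:

$$G(d,z):=\Phi(d,N_0^Td+z)=h_0(z)+\tfrac12(d-d(z))^TB(d-d(z)).$$

Here $B\succ0$, the map $d(\cdot)$ is affine, and $h_0$ is a convex quadratic.

Let $Y$ be the span of all the vectors $d(z)$. Always $\dim Y\le m+1$. In the separable case, write $\nabla\Phi_1(d)=Hd-a$. Then $Hd(z)-a\in\operatorname{range}N_0$, so $\dim Y\le\dim U+1\le2T-1$. Since $\dim Z\le3T-3$, either hypothesis provides a unit vector $f\perp Z+Y$.

Put $\gamma=1/(f^TB^{-1}f)$, and apply Lemma 3 to $h(z)=h_0(z)+\gamma\|z\|^2/2$. Define

$$d^*=d(x^*)+\gamma\|x^*\|B^{-1}f,\qquad\text{so that}\qquad f^Td^*=\|x^*\|.$$

Choose the extension of $N_0$ to send $x^*$ to $\|x^*\|f$, and the orthogonal complement of $x^*$ in $U_1$ into $(Z+\operatorname{span}\{f,d^*\})^\perp$. Also add $d^*$ to $Z$. Then $N_1^Td^*=x^*$.

Since $f\perp Y$, we have

$$\nabla_dG(d^*,x^*)=\gamma\|x^*\|f,\qquad \nabla_zG(d^*,x^*)=\nabla h_0(x^*).$$

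By (8), $N_1\nabla h_0(x^*)=-\gamma N_1x^*=-\gamma\|x^*\|f$. The gradient of the convex function $\Phi(d,M^Td)=G(d,N_1^Td)$ therefore vanishes at $d^*$. The answer is $d^*$ together with $N_0^Td^*+x^*$. □

We can now state the main result. Define

$$L(n,m,\varepsilon):=\min\Big\{n,\ m,\ \sqrt m\,\ln\Big(1+\frac{\varepsilon^{-2/3}}{\sqrt m}\Big)\Big\}.$$

**Theorem 1** *Let $0<\varepsilon\le1$, and suppose that $T=\lfloor L(n,m,\varepsilon)/4000\rfloor\ge1$.*

(i) *For every deterministic method there are matrices $N^+$ and $N^-$, satisfying Assumption A1, on which its first $T$ operations have identical answers, and such that*

$$\theta(N^+)\ge\varepsilon,\qquad N^-\lambda=0\ \text{ for some }\lambda\in\Delta\text{ with }\lambda_1>0.$$

(ii) *Let $n\ge3m$ and $\delta>0$. For every deterministic method, now also allowed the semidefinite weights in (O2), there are matrices $N^\pm$ satisfying Assumptions A1 and A2 on which its first $T$ operations have identical answers, and such that $\theta(N^+)\ge\varepsilon$ and $\theta(N^-)\le\delta$.*

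*Proof* The hypotheses give $m\ge4000$, $T\le m/8$ and $n\ge5T$. We proceed in three steps.

A. *Construction for* (i). Before the method starts, fix

$$\tau=\frac1{193\Gamma T},\qquad A=\tfrac12\big(E+\tau e_1(e-e_1)^T\big).$$

We use matrices $N=MA$, where $M$ is a partial isometry. Their columns have norm at most $(1+\tau)/2\le1$.

Each operation on $N$ is one request on $M$. This is clear for (O1). For (O3), replace $D$ by $A^{-T}DA^{-1}$ and $v$ by $A^{-T}v$. Operation (O2) is the separable request

$$\Phi(d,x)=\tfrac12d^THd-a^Td+\tfrac12(C^TA^Tx-b)^TD^{-1}(C^TA^Tx-b),$$

after which $\lambda$ is obtained from the second equation in (3).

Answer the first $T$ operations by Lemma 4. In the final matrix state, choose a unit vector $f\perp Z$ and put

$$M^-=N_0,\qquad M^+=N_0+f(\bar p^1)^T/\|\bar p^1\|,\qquad N^\pm=M^\pm A.$$

Both $M^-$ and $M^+$ are compatible, so the answers are identical.

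B. *The two certificates.* Let $\lambda=A^{-1}q^1$. Since $q^1\perp U$, we have $N^-\lambda=N_0q^1=0$. For $j\ne1$, $\lambda_j=2q^1_j\ge0$. By Lemma 3(ii) and $q_1^1\ge1$,

$$\lambda_1=2\Big(q^1_1-\tau\sum_{j\ne1}q^1_j\Big)>0.$$

After normalization, $\lambda$ is the required multiplier.

The vector $p^1$ lies in the row space of $M^+$. Hence $d=-M^+p^1/\|p^1\|$ is a unit vector. Since $p^1\ge e_1$,

$$(N^+)^Td=-\frac{A^Tp^1}{\|p^1\|}\le-\frac{\tau}{2\|p^1\|}\,e.$$

Lemma 3(ii) now gives

$$\theta(N^+)\ge\frac1{2\cdot193\cdot385\,\Gamma^3T^{3/2}}=\frac1{148610\,(\Gamma^2T)^{3/2}}. \tag{9}$$

Put $\zeta=\varepsilon^{-2/3}/\sqrt m$. From $T\le\sqrt m\ln(1+\zeta)/4000$ we get $\Gamma^2\le\sqrt{1+\zeta}$. The inequality $\sqrt{1+\zeta}\,\ln(1+\zeta)\le\zeta$ then yields $\Gamma^2T\le\varepsilon^{-2/3}/4000$. As $4000^{3/2}>148610$, inequality (9) proves (i).

C. *Independent gradients.* We may assume that $\delta\le1/2$. Now let $M$ have $n-m\ge2m$ rows, and use

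$$N=\begin{pmatrix}MA\\ \delta E\end{pmatrix}.$$

These matrices satisfy Assumptions A1 and A2. Products with $N$ reduce to products with $M$. Operation (O3) has the answer $x=v$, $y=0$.

For (O2), write the unknown in $R^n$ as $\hat d=(d,d')$, with $d'\in R^m$, and define

$$\Phi(d,x)=\min_{d',\lambda}\Big\{\tfrac12\hat d^TH\hat d-a^T\hat d+\tfrac12\lambda^TD\lambda:\ C^T(A^Tx+\delta d')-D\lambda=b\Big\}.$$

The constraint is solvable for every $x$, because $C^TC+D\succ0$. Since $H\succ0$ and $D\succeq0$, the minimum is attained, its minimizing $d'$ is unique, and $\Phi$ is a quadratic admissible in (O4).

The solution of (3) satisfies the optimality conditions of this convex program when $x=M^Td$ and $d$ is also a variable. Thus one request (O4) determines $d$ and $M^Td$, and hence $d'$. The last $m$ rows of the first equation in (3) then determine $C\lambda$, and the second equation determines $D\lambda$. Together they determine $\lambda$.

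Apply Lemma 4 and define $M^\pm$ as before. By (2) and step B, $\theta(N^+)\ge\varepsilon$. The normalized multiplier from step B gives $\theta(N^-)\le\delta\|\lambda\|\le\delta$. □

**Theorem 2** *For all $n,m\ge1$ and $0<\varepsilon\le1$, we have $\mathcal T(n,m,\varepsilon)\ge L(n,m,\varepsilon)/8000$. If $m\ge2$ and $\varepsilon\le1/m$, then*

$$\mathcal T(n,m,\varepsilon)=\Theta\big(\min\{n,\ m,\ \sqrt m\,\ln(1/\varepsilon)\}\big),$$

*with absolute constants.*

*Proof* At least one operation is needed, since no direction works for both $N$ and $-N$. Suppose that $T=\lfloor L/4000\rfloor\ge1$ and that a method succeeds with fewer than $T$ operations. Append the product $N^Td$, where $d$ is its output, and apply Theorem 1(i). We obtain $(N^-)^Td=(N^+)^Td<0$, which contradicts $N^-\lambda=0$. Therefore $\mathcal T\ge\max\{1,\lfloor L/4000\rfloor\}\ge L/8000$.

If $\varepsilon\le1/m$, then $\varepsilon^{-2/3}/\sqrt m\ge\varepsilon^{-1/6}$, which gives the stated lower bound. For the upper bound, use either Lemma 1 or the $\min\{n,m\}$ products that reveal $N$. □

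**Remark 2** If $m\ge\varepsilon^{-4/3}$ and $n\ge\varepsilon^{-2/3}$, then $L\ge\varepsilon^{-2/3}\ln2$. This extends the bound of [13] to methods with linear solves. The same exponent occurs in the upper bounds of Carmon *et al.* [15], which count linear solves for objectives such as the entropy smoothing of a maximum.

**Remark 3** The bound also applies to complete algorithms that move to other points. Take $f_j(x)=g_j^Tx$, with any partition of the indices into $I\ni1$ and $J$. The gradients are the same everywhere, and evaluating all functions at a point is one operation. For the matrix $N^-$ of Theorem 1(i), the origin is a global solution of (1). Hence, on $N^+$, the first $T$ operations include no evaluation at a feasible point with $F(x)<F(0)$. This remains true for infeasible and nonmonotone methods.

**Remark 4** Under Assumption A2, one projection gives a descent direction, but it need not reveal how much descent is available. By Theorem 1(ii), any identification function computed with at most $T$ operations takes the same value at one point with $\theta\ge\varepsilon$ and at another with arbitrarily small $\theta$.

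## 4 Application to linear programming

After diagonal scaling, a linear program with a known point on its central path takes the form

$$\min\ e^Tx,\quad\text{s.t. } x\in e+K,\ x\ge0, \tag{10}$$

where $K$ is a subspace of $R^m$. The dual feasible slacks are the vectors $s\in e+K^\perp$ with $s\ge0$. For a feasible pair, $e^Tx$ exceeds the optimal value by at most the gap $x^Ts$. The starting pair $x=s=e$ has gap $m$.

A *Newton system* for (10) is

$$\dot x+D\dot s=v,\qquad \dot x\in K,\quad \dot s\in K^\perp, \tag{11}$$

where the method chooses $v$ and $D\succ0$. The matrix $D$ need not be diagonal. Affine-scaling, centering and corrector steps all have this form.

We use the following published result. Starting from $x=s=e$, the short-step primal-dual method stays feasible, solves one system (11) per iteration, and multiplies the gap by $1-0.4/\sqrt m$ [16, Chapter 5].

**Theorem 3** *Let $m\ge2$. Consider deterministic methods that access $K$ only through (11) and return a feasible primal-dual pair for every $K$. The least worst-case number of Newton systems is*

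(i) *$\Theta(\sqrt m)$ for reaching $x^Ts\le m/2$;*

(ii) *$\Theta(\min\{m,\sqrt m\ln(1/\varepsilon)\})$ for reaching $x^Ts\le\varepsilon$, when $0<\varepsilon\le1/m$.*

*Proof* The upper bounds follow from the result just quoted, and from the fact that $m$ systems with $D=E$ determine $K$. At least one system is needed, because only $x=s=e$ is feasible for every $K$.

(i) We may assume that $T=\lfloor\sqrt m/4000\rfloor\ge1$. Suppose that a method uses at most $T$ systems. Answer them as in Case 2 of Lemma 4, which uses only the subspaces. The answers are correct for every $K$ with $U\subseteq K\subseteq V^\perp$ in the final state. The output must be feasible for both $K=U$ and $K=V^\perp$. Therefore $x-e\in U$ and $s-e\in V$.

For $i\in S$, put $z^i=v^i-(q^i-e_i)$, with $v^i$ from Lemma 3(iii). Then $0\le z^i\le v^i$ and $e_i-z^i=q^i-v^i\perp U$. Since $x\ge0$,

$$x_i-1=(z^i)^T(x-e)\ge-\|v^i\|_1.$$

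Similarly, $s_i\ge1-\|u^i\|_1$. As $x_i,s_i\ge0$, it follows that $x_is_i\ge1-\|u^i\|_1-\|v^i\|_1$. Here $\Gamma<1.05$, so

$$x^Ts\ge m-4T-768\Gamma T\sqrt m>m/2.$$

Thus more than $T$ systems are needed.

(ii) Let $N$ have $m-1$ columns and $n=m$ rows. Take

$$K=\{(\lambda,t)\in R^{m-1}\times R:\ N(\lambda-te)=0,\ e^T\lambda=0\}.$$

Up to a constant in the objective, (10) becomes

$$\min\ t,\quad\text{s.t. } N\lambda=tNe,\quad e^T\lambda=m-1,\quad \lambda\ge0,\ t\ge0.$$

If $\theta(N)=0$, the optimal value is zero, so a pair with gap at most $\varepsilon$ has $t\le\varepsilon$. If $\theta(N)\ge2\varepsilon$, every feasible point satisfies

$$t(m-1)\ge t\|Ne\|=\|N\lambda\|\ge2\varepsilon(m-1).$$

The output therefore distinguishes the two cases.

We claim that four operations (O3) simulate one system (11). The unknowns have the form

$$\dot x=(y+te,\ t),\qquad \dot s=(z+\beta e,\ \sigma),\qquad y\in\ker N,\quad z\in\operatorname{range}N^T,$$

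subject to $e^T(y+te)=0$ and $\sigma=-e^Tz$. In block notation, the first $m-1$ equations of (11) are

$$y+D_{11}z=v_1-te-\beta D_{11}e-\sigma D_{12}.$$

Four operations (O3) with weight $D_{11}^{-1}$ express $y$ and $z$ as known affine functions of $(t,\beta,\sigma)$. The three remaining scalar equations need no further access to $N$. Any solution of them gives the unique solution of (11), which proves the claim.

By Theorem 1(i), the number of systems is at least a constant multiple of $L(m,m-1,2\varepsilon)$. Finally, $(2\varepsilon)^{-2/3}/\sqrt{m-1}\ge\varepsilon^{-1/6}/2$, so this quantity is $\Omega(\min\{m,\sqrt m\ln(1/\varepsilon)\})$. □

## 5 Conclusions

We have measured the cost of replacing a direction-finding subproblem by generalized gradient projections. For deterministic methods restricted to products and linear solves, the conclusions are as follows.

(1) Without linear independence, a feasible descent direction costs $\Theta(\min\{n,m,\sqrt m\ln(1/\varepsilon)\})$ operations when the normalized slope is $\varepsilon\le1/m$.

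(2) With linear independence, one projection gives a direction. For $n\ge3m$, however, the lower bound persists for testing approximate stationarity.

(3) The short-step interior-point method uses an optimal number of Newton systems, up to a constant factor, for halving the gap from a centered point. The same holds for reaching a gap $\varepsilon\le1/m$ whenever $\sqrt m\ln(1/\varepsilon)\le m$.

## 6 Results and discussion

These are worst-case oracle bounds, and we have not tried to optimize the constants. Each right-hand side counts as one operation. The bounds do not limit the running time of methods that inspect all entries of $N$, exploit sparsity, or read leverage scores from a factorization.

Determinism is essential to our proof, since the four indices in Lemma 2 are chosen after the system is known. For $m=n^2$ and $\varepsilon=1/m$, Theorem 2 gives $\Theta(n)$ operations. Hence no deterministic method in this model attains a square-root-of-rank bound like that of [8]. We have not determined the randomized complexity, and our proof gives no lower bound for it.

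## References

1. Zoutendijk, G: Methods of Feasible Directions. Elsevier, Amsterdam (1960)
2. Rosen, JB: The gradient projection method for nonlinear programming, part I. Linear constraints. J. Soc. Ind. Appl. Math. **8**, 181-217 (1960)
3. Panier, ER, Tits, AL, Herskovits, JN: A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. SIAM J. Control Optim. **26**, 788-811 (1988)
4. Ma, GD, Zhang, YF, Liu, MX: A generalized gradient projection method based on a new working set for minimax optimization problems with inequality constraints. J. Inequal. Appl. (2017)
5. Renegar, J: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. **40**, 59-93 (1988)
6. Kojima, M, Mizuno, S, Yoshise, A: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1-26 (1989)
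7. Monteiro, RDC, Adler, I: Interior path following primal-dual algorithms. Part II: convex quadratic programming. Math. Program. **44**, 43-66 (1989)
8. Lee, YT, Sidford, A: Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\text{rank}})$ iterations and faster algorithms for maximum flow. In: Proc. FOCS (2014)
9. Todd, MJ, Ye, Y: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233-252 (1996)
10. Deza, A, Nematollahi, E, Terlaky, T: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1-14 (2008)
11. Allamigeon, X, Benchimol, P, Gaubert, S, Joswig, M: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140-178 (2018)
12. Allamigeon, X, Gaubert, S, Vandame, N: No self-concordant barrier interior point method is strongly polynomial. In: Proc. STOC (2022)
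13. Kornowski, G, Shamir, O: The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In: Proc. COLT (2025)
14. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Carmon, Y, Jambulapati, A, Jiang, Q, Jin, Y, Lee, YT, Sidford, A, Tian, K: Acceleration with a ball optimization oracle. In: Proc. NeurIPS (2020)
16. Wright, SJ: Primal-Dual Interior-Point Methods. SIAM, Philadelphia (1997)
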